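# SketchResidue: The Price of Order Independence in Per-item Tail Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many practical quantile sketches are built from sums and maxima, so their answers do not depend on the order in which data arrive or are merged. We determine what this property costs for per-item tail estimation, up to logarithmic factors. Consider an insertion-only stream of at most $N$ items with $K$ keys and $B$ value levels. A query asks for the rank, within one key, of a value among the $k=\tau N$ largest in the stream. The error must be at most $\varepsilon k$ with probability $0.99$, where $1/k\le\varepsilon\le1/10$. If, with the randomness fixed, reordering may change an answer with probability at most $\gamma$, the optimal memory is
$$\tilde\Theta\left(\min\left\{KB,\ \frac1\varepsilon\cdot\min\left(\varepsilon k,\ \frac1\varepsilon,\ \sqrt B,\ \frac1{\sqrt\tau},\ \frac1\gamma\right)\right\}\right).$$
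The two square-root terms are attained by a new exactly mergeable sketch, SketchResidue. The lower bound holds for arbitrary streaming algorithms. For one key and relative error on long streams, we obtain bounds that are tight up to constants. Over large value ranges and for small $\varepsilon$, sampling is an optimal order-independent sketch. Without per-item randomness, the full histogram is optimal.

## KEYWORDS

Tail quantile estimation, Data stream, Mergeable sketch, Order independence, Lower bound

## 1 INTRODUCTION

### 1.1 Background and Motivation

Guo et al. [1] proposed SketchPolymer to estimate tail quantiles, such as tail latency, for every key of a stream. Their aim was to avoid spending memory on values outside the tail. Their sketch rounds values to logarithmic levels, filters out the first few occurrences of each key, and records the rest by addition, maximum, truncated addition and OR. Apart from the filter, all these operations commute. The same holds for the histogram underlying DDSketch [2]. Two use cases show why this matters.

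**Case 1: Distributed aggregation.** Sketches from many servers are merged along a tree that changes from run to run. With a commutative and associative merge, the result is exactly the sketch that one server would have built.

**Case 2: Reproducible alarms.** An operator replays a log to check why a flow was reported as slow. The replay should give the same answer even if the packets are interleaved differently.

The sketches with the best tail guarantees [3–6] need only $\tilde O(1/\varepsilon)$ memory, but their answers depend on the order. The order-independent methods known to us pay an additional factor of $1/\varepsilon$, $1/\tau$ or $B$, or else store the tail exactly. This raises a basic question about the design in [1]. How cheaply can commuting operations ignore the values outside the tail, and is an order-dependent component such as the filter necessary?

### 1.2 Our Proposed Solution

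We answer this question for rank queries among the $k=\tau N$ largest values, with error $\Delta=\varepsilon k$ and $1\le\Delta\le k/10$. Table 1 summarizes the results. A *coin* is a random value attached to one item, such as a random hash of a unique packet identifier.

**Table 1: Optimal memory, up to logarithmic factors. Every entry is capped at $KB$.**

| Class of sketches | Memory |
|---|---|
| Order-independent, no coins | $\varepsilon^{-1}\min(\Delta,\ B,\ 1/\tau)$ |
| Order-independent, with coins | $\varepsilon^{-1}\min(\Delta,\ 1/\varepsilon,\ \sqrt B,\ 1/\sqrt\tau)$ |
| Reordering changes an answer with probability $\le\gamma$ | $\varepsilon^{-1}\min(\Delta,\ 1/\varepsilon,\ \sqrt B,\ 1/\sqrt\tau,\ 1/\gamma)$ |
| Unrestricted ($\gamma=1$) | $\varepsilon^{-1}$ |

For example, let $\tau=\varepsilon$, with $B$ and $\Delta$ large. Sampling and linear sketches both use about $\varepsilon^{-2}$ memory. SketchResidue uses about $\varepsilon^{-3/2}$, and no order-independent sketch improves this exponent.

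**Key Technique I: Residue Sharing.** We sample items and keep only the largest samples. Shared counters record the *sampling error* of every item. The errors of the queried items correct the estimate from the sample. All other items contribute noise of mean zero, even after their samples have been thrown away.

**Key Technique II: Suffix Replication.** For the lower bound, we split a stream into a prefix of large values and a suffix of smaller ones. We then follow one copy of the prefix by many independent copies of the suffix. If the order does not matter, each copy might as well have arrived directly after the prefix. The sketch must therefore remember features that are far smaller than its permitted error.

### 1.3 Key Contributions

- We propose SketchResidue, which replaces the factors $B$ and $1/\tau$ by their square roots while remaining exactly mergeable (Theorem 1).
- We prove lower bounds that match every row of Table 1 (Theorems 3 and 4). In particular, $\tilde O(1/\varepsilon)$ memory requires order dependence once $\Delta$, $B$, $1/\tau$ and $\varepsilon KB$ are all polynomially large in $1/\varepsilon$.
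- For one key and relative error, we determine the memory up to constants, under the size conditions of Theorem 5. It is $\Theta(\varepsilon^{-2}\log N\log B)$ bits with coins and $\Theta(B\log N)$ bits without them.
- For $\gamma=0$, we transfer Table 1 from rank queries to quantile queries, losing logarithmic factors (Theorem 6).

## 2 PROBLEM STATEMENT AND RELATED WORK

### 2.1 Problem Statement

Table 2 lists our notation. Logarithms are to base 2. A word has $O(\log(NKB))$ bits, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $NKB$.

**Table 2: Notation.**

| Notation | Meaning |
|---|---|
| $K,\ B$ | Numbers of keys and of value levels |
| $N,\ k,\ \Delta$ | Stream length bound, tail size, error; integers with $N\ge k\ge10\Delta\ge10$ |
| $\varepsilon,\ \tau$ | $\Delta/k$ and $k/N$ |
| $\ell$ | $\lceil\log B\rceil+1$ |
| $r(e,T)$ | Number of items with key $e$ and value at least $T$ |
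| $R(T)$ | Number of items of all keys with value at least $T$ |

**Definition 1. Data Stream and Sketch.** A stream is a sequence of at most $N$ items $(e,T)\in[K]\times[B]$. A sketch has a random seed $\rho$, and every item carries an independent, identically distributed coin. Seeds and coins are discrete.

The state of an $s$-bit sketch takes at most $2^s$ values, and the seed is not charged. The next state is a function of the seed, the current state, the item and its coin. An answer is a function of the seed, the state and the query. The sketch is *coin-free* if it ignores the coins.

As in [1, 2], the value $T$ may be the rounded logarithm of a measurement.

**Definition 2. Tail Sketch.** A pair $(e,T)$ is a *tail query* if $R(T)\le k$. On every stream and tail query, a *tail sketch* returns $r(e,T)\pm\Delta$ with probability at least $0.99$.

For one key, these queries cover the top $\tau$ fraction of its values. For many keys, they cover the values that are high relative to the whole stream. Taking $k=N$ removes the restriction.

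**Definition 3. Order Sensitivity.** Run a sketch on a stream and on a reordering of it, with the same seed and with each item keeping its coin. The sketch has *sensitivity* $\gamma\in[0,1]$ if, for every stream, reordering and tail query, the two answers differ with probability at most $\gamma$. It is *order-independent* if $\gamma=0$.

A sketch is *exactly mergeable* if its state is obtained by combining the states of single items with a commutative and associative operation. This implies order independence. Our lower bounds use only Definition 3, so they allow the internal state to depend on the order.

**Per-item Tail Quantile Estimation.** A *quantile query* $(e,m)$ asks for the $m$-th largest value $T^*$ of key $e$, under the promise that it exists and $R(T^*)\le k$. An answer $\hat T$ has error at most $\Delta$ if $r(e,\hat T)\ge m-\Delta$ and $r(e,\hat T+1)<m+\Delta$. The $w$-quantile of a key of frequency $f$ corresponds to $m\approx(1-w)f$. Quantile sketches and their order independence are defined as above.

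### 2.2 Related Work

#### 2.2.1 Quantile Estimation

For one key, relative rank error is achievable in $\tilde O(1/\varepsilon)$ words, deterministically [3] or by randomized compaction [4, 5]. The strongest randomized result is the fully mergeable sketch of Domes and Veselý [6]. Mergeability there has the meaning of [7]: merging preserves the error bound, but the answer may depend on the merge tree.

For many keys, SQUAD [8] combines a sample with order-dependent per-key sketches. If values are read as timestamps, our tail queries become per-key counts over out-of-order sliding windows. Order-dependent summaries of size $\tilde O(1/\varepsilon)$ are known for that problem [9], so the last row of Table 1 is not new.

#### 2.2.2 Order-Independent Sketches

Keeping the largest items of a sample takes $O(\varepsilon^{-2})$ words for each tail size [10–12]. Linear sketches over dyadic intervals [13] are also order-independent. The best bound for them, due to Bulánek et al. [14], is $O(\varepsilon^{-1}\tau^{-1}\log^{3/2}B)$ words in our notation. SketchResidue uses both ingredients. Its estimator has the form of the classical difference estimator of survey sampling: a rough estimate plus an estimate of its error.

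#### 2.2.3 Lower Bounds

Feldman et al. [15] studied streaming algorithms whose output ignores the order. They used the fact that two inputs leading to the same state can then be exchanged. We apply this exchange behind a shared prefix. Path-independent algorithms are also central to the theory of streams with deletions [16, 17].

With deletions, quantile lower bounds follow from augmented indexing, in which a known prefix is deleted [14]. We use the same chain rule, but replicate the suffix because the prefix cannot be deleted. The hardness of estimating a sum of $n$ bits within a small multiple of $\sqrt n$ is familiar from distributed monitoring [18]. We know of no earlier lower bound that separates order-independent tail sketches from general ones.

## 3 SKETCHRESIDUE ALGORITHM

We first describe the baseline solutions, then SketchResidue, and finally a variant for $\gamma>0$. In this section $B$ is rounded up to a power of two. Every range $[T,B]$ is then a disjoint union of at most $\ell$ dyadic intervals of distinct lengths, which we call its *pieces*. We write $I_j(T)$ for the dyadic interval of length $2^j$ containing $T$.

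### 3.1 Baseline Solutions

One can keep all $KB$ counts, or the $k$ largest items. One can also add a weight $y=1$ for each item to hashed counters, in one of two layouts. The hash functions $\phi,\phi_j$ are independent, and each maps two distinct arguments to the same counter with probability at most $1/W$.

**Flat layout.** There are $B$ rows of $W$ counters. Item $(e,T)$ adds its weight to counter $\phi(e)$ of row $T$. Query $(e,T)$ sums counter $\phi(e)$ over rows $T,\dots,B$.

**Dyadic layout.** There are $\ell$ rows of $W$ counters. Item $(e,T)$ adds its weight to counter $\phi_j(e,I_j(T))$ of each row $j$. Query $(e,T)$ sums the counters of the pairs $(e,I)$, where $I$ ranges over the pieces of $[T,B]$.

The flat layout keeps small values out of the query, but pays for $B$ rows. The dyadic layout has few rows, but all $N$ items can disturb the query.

### 3.2 Idea of Residue Sharing

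Fix an integer $h\ge1$. Each coin $c$ equals 1 with probability $1/h$, in which case the item is *marked*, and equals 0 otherwise. The *residue* of the item is $y=1-hc$. It satisfies $\mathbb Ey=0$ and $\mathbb Ey^2=h-1$. If $P$ is the set of items counted by $r(e,T)$, then
$$r(e,T)=h\sum_{i\in P}c_i+\sum_{i\in P}y_i.\tag{1}$$
The first sum involves only marked items in the tail, which are few enough to store. The second sum can be read from crowded counters, because the unwanted residues tend to cancel.

### 3.3 The SketchResidue Algorithm

**Data Structure.** *Top Stage* stores the $q=\lceil200k/h\rceil$ largest marked items as a multiset, ordered by value and then by key. *Residue Stage* is a flat layout, a dyadic layout, or empty. An empty stage always reports 0.

```
Algorithm 1: Insertion of item (e,T) with coin c
  add weight 1 - h*c for (e,T) to Residue Stage
  if c = 1 then
      add (e,T) to Top Stage and keep only its q largest items

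Algorithm 2: Query (e,T)
  a <- number of items in Top Stage with key e and value >= T
  return h*a + ResidueStage.query(e,T)
```

**Merging.** We add the counters and keep the $q$ largest items of the two Top Stages. Both operations are commutative and associative.

**A running example.** Let $h=4$, and suppose that six items match the query, two of them marked. Top Stage contributes $8$ and the residues contribute $4\cdot1+2\cdot(-3)=-2$, which gives 6. Now let 400 unrelated items collide with a queried counter. In a baseline solution they add 400. Here they add noise of mean 0 and standard deviation about 35.

### 3.4 Memory Optimization: Filtration with Rounding

When $\gamma>0$, we can afford to lose the first few occurrences of a key, as Early Filtration does in [1]. We implement this by sample-and-hold [19]. We then hide the loss by rounding with a shared random shift, a standard device in reproducible algorithms [20].

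**Data Structure.** For each dyadic length, a table holds at most $q=\lceil200k/h\rceil$ pairs $(e,I)$, each with a counter. Pairs are ordered by interval and then by key. The seed is a uniform $\xi\in\{0,\dots,\Delta-1\}$.

**Insertion.** In every table $j$, we increment the counter of $(e,I_j(T))$ if it is present. If it is absent and the item is marked, we create it with count 1. If the table then has $q+1$ pairs, we evict the smallest.

**Query.** Let $a$ be the sum of the counters of $(e,I)$ over the pieces $I$ of $[T,B]$, where absent pairs count as 0. We return the least integer that is at least $a$ and congruent to $\xi$ modulo $\Delta$.

## 4 MATHEMATICAL ANALYSIS

We state the upper bounds, then the lower bounds, and then two extensions. The proofs are in Appendix A. With the convention $1/0=\infty$, define
$$L=\min\left\{\Delta,\frac1\varepsilon,\sqrt B,\frac1{\sqrt\tau},\frac1\gamma\right\},\qquad S_\gamma=\min\left\{KB,\frac L\varepsilon\right\},$$
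$$S_{\rm free}=\min\left\{KB,\ \frac1\varepsilon\min\left(\Delta,B,\frac1\tau\right)\right\}.$$
Theorems 1–4 hold for all $K,B\ge1$ and all integers $N\ge k\ge10\Delta\ge10$.

### 4.1 Upper Bounds

**Theorem 1.** *SketchResidue is an exactly mergeable tail sketch with, for suitable $h$ and $W$,*

1. *$O(\min\{k,\varepsilon^{-2}\})$ words, using an empty Residue Stage;*
2. *$O(\varepsilon^{-1}\sqrt B+B)$ words, using the flat layout;*
3. *$O(\varepsilon^{-1}\tau^{-1/2}\ell+\ell^2)$ words, using the dyadic layout.*

*Hence an exactly mergeable tail sketch with $O(S_0\ell^2)$ words exists. A coin-free one exists with $O(S_{\rm free}\ell^2)$ words.*

Proof. See Appendix A.1. □

**Theorem 2.** *For $0<\gamma\le1$ and suitable $h$, the sketch of Section 3.4 is a tail sketch with sensitivity $\gamma$ and $O(\ell^2/(\varepsilon\gamma))$ words. Hence $O(S_\gamma\ell^2)$ words suffice for every $\gamma\in[0,1]$.*

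Proof. See Appendix A.2. □

### 4.2 Lower Bounds

**Theorem 3 (Main theorem).** *For every $\gamma\in[0,1]$, every tail sketch with sensitivity $\gamma$ uses $\Omega(S_\gamma)$ bits.*

Proof. See Appendices A.3 and A.4. □

**Theorem 4.** *Every coin-free, order-independent tail sketch uses $\Omega(S_{\rm free})$ bits.*

Proof. See Appendix A.5. □

Theorem 4 covers every arrangement of hashed sums, maxima, truncated counters and Bloom filters. It therefore applies to designs like the last three stages of SketchPolymer. It does not apply to the complete SketchPolymer, whose filter depends on the order.

### 4.3 All Tails at Once

Let $K=1$, and let $\varepsilon>0$ now be a free parameter. A *relative-error sketch* returns $(1\pm\varepsilon)R(T)$ with probability at least $0.99$ for every $T$. Its sensitivity is measured over all queries.

**Theorem 5.**

*(a) Suppose that $\varepsilon\le10^{-4}$, $N\ge\varepsilon^{-8}$, $B\ge(\varepsilon^{-2}\log N)^2$ and $0\le\gamma\le\varepsilon$. The optimal size of a relative-error sketch with sensitivity $\gamma$ is $\Theta(\varepsilon^{-2}\log N\log B)$ bits.*

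*(b) Suppose that $\varepsilon\le1/2$ and $N\ge(10B)^4$. The optimal size of a coin-free, order-independent relative-error sketch is $\Theta(B\log N)$ bits.*

Proof. See Appendix A.6. □

Part (a) shows that the improvement from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ in [3–6] had to give up order independence. In part (b), even 50% error costs as much as the exact histogram. Order-dependent deterministic sketches need only $O(\log N\log B)$ words for that error [3].

### 4.4 Quantile Queries

**Theorem 6.**

*(a) From $O(\ell)$ copies of an exactly mergeable tail sketch with parameters $(K,B,N,k,\Delta)$, one obtains an exactly mergeable quantile sketch with parameters $(K,B,N,k,2\Delta)$.*

*(b) From $O(\log(1/\varepsilon))$ copies of an order-independent quantile sketch with parameters $(K,2B,2N,2k,\Delta)$, one obtains an order-independent tail sketch with parameters $(K,B,N,k,2\Delta)$.*

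*Both reductions preserve coin-freeness.*

Proof. See Appendix A.7. □

The quantities $S_0$ and $S_{\rm free}$ change by constant factors when the parameters do. So for $B\ge2$ and $2\le\Delta\le k/50$, the first two rows of Table 1 also hold for quantile queries.

## 5 CONCLUSION

We have determined, up to logarithmic factors, how the memory for per-item tail ranks depends on sensitivity to the arrival order. Residue Sharing reduces two of the known costs of exact mergeability to their square roots. Suffix Replication shows that any further polynomial saving requires order dependence. We have not optimized the constants or evaluated the sketch experimentally. The logarithmic gaps in Theorems 1–4 remain open, as does the complexity of quantile queries for $0<\gamma<1$.

## A PROOFS IN SECTION 4

### A.1 Proof of Theorem 1

Fix a tail query $(e,T)$. The expected number of marked items with value at least $T$ is at most $k/h$. By Markov's inequality, Top Stage holds all of them except with probability $1/200$.

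In that case, (1) shows that the error is $\sum_i\lambda_iy_i$. Here $\lambda_i$ is the number of queried counters to which item $i$ contributes, minus 1 if $i\in P$. The coefficients do not depend on the coins, so
$$\mathbb E\Big(\sum_i\lambda_iy_i\Big)^2=(h-1)\sum_i\mathbb E\lambda_i^2.\tag{2}$$
By Chebyshev's inequality, it suffices to make (2) at most $\Delta^2/200$. Each choice below does so, because $\lceil z\rceil-1\le z$.

*Empty stage.* Here $\sum_i\lambda_i^2=|P|\le k$. Take $h=\lceil\Delta^2/(200k)\rceil$. Then $q=O(\min\{k,\varepsilon^{-2}\})$.

*Flat layout.* Here $\lambda_i=1$ if item $i$ has value at least $T$ and a different key that collides with $e$. Otherwise $\lambda_i=0$. Thus $\sum_i\mathbb E\lambda_i^2\le k/W$. Take
$$h=\lceil\Delta/\sqrt B\rceil,\qquad W=\lceil200/(\varepsilon\sqrt B)\rceil.$$
Then $q+BW=O(\sqrt B/\varepsilon+B)$.

*Dyadic layout.* Here $\lambda_i$ counts the queried rows in which the pair of item $i$ differs from the queried pair but collides with it. It is a sum of at most $\ell$ independent indicators, each of mean at most $1/W$. For $W\ge\ell$ we get $\mathbb E\lambda_i^2\le\ell/W+\ell^2/W^2\le2\ell/W$. So (2) is at most $2(h-1)N\ell/W$. Take
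$$h=\lceil\Delta\sqrt\tau/\ell\rceil,\qquad W=\max\{\ell,\lceil400/(\varepsilon\sqrt\tau)\rceil\}.$$
Then $q+\ell W=O(\ell/(\varepsilon\sqrt\tau)+\ell^2)$.

Counters have magnitude at most $Nh\le N^2$, so each fits in a word. To obtain $O(S_0\ell^2)$, use the exact table or the version that attains the minimum in $L$. The flat layout is chosen only if $\sqrt B\le1/\varepsilon$, and then $B\le\sqrt B/\varepsilon$.

For the coin-free bound, use the baselines of Section 3.1. The two exact ones take $O(KB)$ and $O(k)$ words. The two layouts have nonnegative error with mean at most $k/W$ and $N\ell/W$, respectively. By Markov's inequality, $W=\lceil100/\varepsilon\rceil$ and $W=\lceil100\ell/(\varepsilon\tau)\rceil$ suffice. □

### A.2 Proof of Theorem 2

Take $h=\lceil\gamma\Delta/(200\ell)\rceil$. The memory is $O(\ell q)=O(\ell^2/(\varepsilon\gamma))$ words.

Fix a tail query, and let $\mathcal E$ be the event that at most $q$ items with value at least $T$ are marked. This event does not depend on the order. If $h=1$, it always holds. Otherwise $h\le2(h-1)\le\gamma k$. The number of such marked items has mean and variance at most $k/h$, so
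$$\mathbb P(\neg\mathcal E)\le\frac{h}{199^2k}\le\frac\gamma{200}.$$

On $\mathcal E$, no pair whose interval lies in $[T,B]$ is evicted. Such an eviction would require $q+1$ pairs of this kind in one table, created by distinct marked items with value at least $T$.

Hence on $\mathcal E$ we have $a=r(e,T)-D$, where $D$ is the total length of the initial runs of unmarked items of the queried pairs. For any fixed order,
$$\mathbb ED\le\ell(h-1)\le\gamma\Delta/200.$$
The answer lies in $[a,a+\Delta)$. It is therefore accurate if $\mathcal E$ holds and $D\le\Delta$, which fails with probability at most $\gamma/100\le0.01$.

For a second order, define $a'$ and $D'$ in the same way. Given the coins, the two rounded answers differ with probability at most $|a-a'|/\Delta$ over $\xi$. So the sensitivity is at most $\mathbb P(\neg\mathcal E)+\mathbb E(D+D')/\Delta\le\gamma$. The last claim of the theorem follows by combining this with Theorem 1. □

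### A.3 Suffix Replication

Write $\sigma(\cdot)$ for the state reached on a stream. Information is measured in bits. A query is *covered* on a stream if the stream has length at most $N$ and the guarantees of the sketch apply to that query.

**Setting.** Let $U$ be a random variable that determines a stream $Z$, the prefix. Let $Y$ be a random stream, the suffix. Let $x\in\{-1,+1\}$ be determined by $(U,Y)$ and uniform given $U$. All of these are independent of the seed.

Give every item a fresh coin, and regard $Z$ and $Y$ as including their coins. Put $V=(\rho,U,Z)$. Let $(Y_1,x_1),\dots,(Y_n,x_n)$ be independent copies of $(Y,x)$ given $V$.

Both lemmas assume that there are at most two queries, determined by $U$, which are covered on $ZY_1\cdots Y_n$ for all possible $Y_1,\dots,Y_n$.

**Lemma 1.** *Let $t\ge1$ be an integer, $n=10^4t^2$ and $X=\sum_jx_j$. Let the sketch have sensitivity $\gamma\le1/(8000t)$. Suppose that some function $\hat X$ of $U$ and the answers on $ZY_1\cdots Y_n$ satisfies $|\hat X-X|\le4t$ whenever the answers are accurate. Then*
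$$I(\sigma(ZY);x\mid V)\ge1/200.$$

*Proof.* Call this information $\eta$. Let $b=+1$ if $\hat X\ge0$, and $b=-1$ otherwise. We bound $\mathbb E[bX]$ from both sides.

*Accuracy makes it large.* Let $F$ be the event that some answer is inaccurate, so that $\mathbb P(F)\le0.02$. Outside $F$, we can have $bX\ne|X|$ only when $|X|\le4t$. Therefore
$$bX\ge|X|-8t-2|X|\mathbf 1_F.$$
Since $\mathbb EX^2=n$ and $\mathbb EX^4\le3n^2$, Hölder's inequality gives $\mathbb E|X|\ge\sqrt{n/3}$. Using $8t=0.08\sqrt n$ and the Cauchy–Schwarz inequality,
$$\mathbb E[bX]\ge\left(1/\sqrt3-0.08-2\sqrt{0.02}\right)\sqrt n\ge0.2\sqrt n.\tag{3}$$

*Low sensitivity makes it small.* Put $\sigma_j=\sigma(ZY_j)$ and $\mu_j=\mathbb E[x_j\mid V,\sigma_j]$. Let $b_j$ be the value of $b$ on the reordered stream in which $Y_j$ is moved directly after $Z$. Apply Definition 3 to each query, conditionally on $U$ and on the items without their coins. This gives $\mathbb P(b\ne b_j)\le2\gamma$.

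The reordered run passes through the state $\sigma_j$. So $b_j$ is a function of $V$, $\sigma_j$ and the other suffixes. Given $V$, those suffixes are independent of $Y_j$. It follows that $\mathbb E[b_j(x_j-\mu_j)]=0$, and hence
$$\mathbb E[b(x_j-\mu_j)]=\mathbb E[(b-b_j)(x_j-\mu_j)]\le8\gamma.$$

Given $V$, the $\mu_j$ are independent with mean zero. Pinsker's inequality gives $\mathbb E\mu_j^2\le2\eta$. Thus $\mathbb E[b\sum_j\mu_j]\le\sqrt{2n\eta}$, and
$$\mathbb E[bX]\le8\gamma n+\sqrt{2n\eta}\le0.1\sqrt n+\sqrt{2n\eta}.\tag{4}$$
Comparing (3) and (4) gives $\eta\ge1/200$. □

Without coins, we can repeat the very same suffix. Write $Y^n$ for $n$ identical copies of $Y$.

**Lemma 2.** *Let the sketch be coin-free and order-independent, and let $n\ge1$. Suppose that some function of $U$ and the answers on $ZY^n$ equals $x$ whenever the answers are accurate. Then $I(\sigma(ZY);x\mid V)\ge1/2$.*

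*Proof.* Fix $V$, and let $Y,Y'$ be possible suffixes with $\sigma(ZY)=\sigma(ZY')$. Consider a stream consisting of $Z$ and $n$ suffixes, each equal to $Y$ or $Y'$. Move one copy of $Y$ directly after $Z$, replace it by $Y'$, and move it back. The moves preserve the answers by order independence. The replacement preserves the state.

Repeating this step shows that $ZY^n$ and $Z(Y')^n$ receive the same answers. Hence the answers on $ZY^n$ are a function of $(V,\sigma(ZY))$. They reveal $x$ with probability at least $0.98$, and Fano's inequality completes the proof. □

**Adding up the information.** Our hard streams are concatenations of independent blocks. Block $g$ is specified by independent uniform signs $x_{g,1},x_{g,2},\dots$, and $A_g$ denotes these signs together with its coins. If $\sigma$ is the final state of an $s$-bit sketch, the chain rule gives
$$s\ge\sum_gI(\sigma;A_g\mid\rho,A_{<g})\ge\sum_{g,i}I(\sigma;x_{g,i}\mid\rho,A_{<g},x_{g,<i}).\tag{5}$$
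Because the signs are independent, dropping $x_{g,<i}$ from the condition cannot increase a term. Hence also
$$s\ge\sum_{g,i}I(\sigma;x_{g,i}\mid\rho,A_{<g}).\tag{6}$$

### A.4 Proof of Theorem 3

**The grid stream.** Let $G,Q,u$ be positive integers with $G\le B$ and $Q\le K\lfloor B/G\rfloor$. Take $G$ disjoint ranges of $\lfloor B/G\rfloor$ consecutive values, numbered from highest to lowest. In each range, fix $Q$ distinct pairs $(e,T)$, called *slots*. Block $g$ contains $u$ copies of its $i$-th slot if $x_{g,i}=+1$, and none otherwise.

Fix a slot $(e,T)$ of block $g$, and let $x$ be its sign. Let $U$ consist of the signs of the earlier blocks. Let $Z$ be those blocks, and let $Y$ be the rest of the stream. The term of (6) for this slot is then exactly $I(\sigma(ZY);x\mid V)$.

On $ZY_1\cdots Y_n$, only $Z$ and the copies of block $g$ can contain values at least $T$. Therefore
$$R(T)\le(G+n)Qu,\qquad\text{stream length}\le nGQu.\tag{7}$$
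If the answers to $(e,T)$ and $(e,T+1)$ are accurate, their difference is the multiplicity of the slot within $2\Delta$. When $T=B$, we take the second answer to be 0.

Now let $C=4\cdot10^4$ and $t=\lfloor L/C\rfloor$.

**Case 1: $t=0$.** Take $G=1$, $u=5\Delta$ and $Q=\min\{KB,\lfloor k/(5\Delta)\rfloor\}$. The grid stream has at most $k$ items. Each sign can be recovered from the seed and the state with probability at least $0.98$. By Fano's inequality and (6), $s\ge Q/2$. This is $\Omega(S_\gamma)$, because $L<C$.

**Case 2: $t\ge1$.** Take
$$G=t^2,\quad n=10^4t^2,\quad u=\lceil\Delta/t\rceil,\quad Q=\min\left\{K\lfloor B/t^2\rfloor,\ \left\lfloor\frac1{Ct\varepsilon}\right\rfloor\right\}.$$
We check the conditions of Lemma 1 using the five terms of $L$.

- Since $t\le\sqrt B$ and $Ct\le1/\varepsilon$, we have $G\le B$ and $Q\ge1$.
- Since $t\le\Delta$, we have $u\le2\Delta/t$. By (7), $R(T)\le2nQu\le CtQ\Delta\le k$.
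- Since $t\le1/\sqrt\tau$, the stream length is at most $Gk\le N$.
- Since $Ct\le1/\gamma$, we have $\gamma\le1/(8000t)$.

Both queries are therefore covered. The multiplicity of the slot is $u(n+X)/2$, so accurate answers determine $X$ within $4\Delta/u\le4t$.

Lemma 1 thus applies to every slot, and (6) gives
$$s\ge\frac{GQ}{200}\ge\frac1{400}\min\left\{KB,\frac t{C\varepsilon}\right\}=\Omega(S_\gamma).\qquad\square$$

### A.5 Proof of Theorem 4

Use the grid stream with $u=1$, $n=5\Delta$ and
$$Q=\min\left\{K,\left\lfloor\frac k{10\Delta}\right\rfloor\right\},\qquad G=\left\lfloor\min\left\{B,\frac k{2Q},\frac N{5\Delta Q}\right\}\right\rfloor.$$
Both numbers are at least 1. By (7), $R(T)\le k/2+k/2$ and the length is at most $N$, so both queries are covered.

In $ZY^n$, the slot has multiplicity 0 or $5\Delta$, so accurate answers determine its sign. Lemma 2 and (6) give
$$s\ge\frac{GQ}2\ge\frac14\min\left\{BQ,\frac k2,\frac N{5\Delta}\right\}=\Omega(S_{\rm free}).\qquad\square$$

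### A.6 Proof of Theorem 5

**Part (a), upper bound.** This is the sampling scheme of [11, 12], and we include the short analysis. The coin of an item is a level, which is at least $j$ with probability $2^{-j}$ for $0\le j\le\lceil\log N\rceil$. List $j$ keeps the $q=\lceil80000/\varepsilon^2\rceil$ largest values among the items of level at least $j$. These lists are exactly mergeable and have the stated size.

Let $a_j$ count the items with level at least $j$ and value at least $T$. If $a_j<q$, list $j$ reveals $a_j$. We return $2^ja_j$ for the least such $j$, or 0 if there is none.

Let $R=R(T)>0$, and let $j^*\ge0$ be least with $R/2^{j^*}\le q/200$. By Markov's inequality, $a_{j^*}<q$ except with probability $1/200$. The sequence $2^ja_j$ is a martingale starting at $R$, and its variance at $j^*$ is $R(2^{j^*}-1)\le400R^2/q$. By Kolmogorov's inequality, it stays within $\varepsilon R$ of $R$ up to $j^*$, except with probability $1/200$. For $R=0$ the answer is exact.

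**Part (a), lower bound.** Put $t=\lfloor1/(10^4\varepsilon)\rfloor$, $n=10^4t^2$ and $J=\lfloor\frac12\log N\rfloor$. Then $\gamma\le\varepsilon\le1/(8000t)$. Let $\beta$ be the largest power of two that is at most $B/(Jt^2)$. The assumption on $B$ gives $\beta\ge\sqrt B$.

Take $Jt^2$ disjoint ranges of $\beta$ consecutive values, from highest to lowest. The first $t^2$ ranges have scale 1, the next $t^2$ have scale 2, and so on. For a range of scale $j$, the block consists of $2^j$ copies of one uniformly random value in that range. Its $\log\beta$ signs are the binary digits of the position of this value, most significant first.

Fix a sign $x$ in a block of scale $j$. Let $U$ consist of all earlier signs, including those of the same block. Let $Z$ be the earlier blocks, and let $Y$ be the rest of the stream. The corresponding term of (5) is $I(\sigma(ZY);x\mid V)$.

The signs in $U$ confine the value of the block to an interval, and $x=+1$ selects its upper half. Let $T$ be the least value of that half. On $ZY_1\cdots Y_n$,
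$$R(T)=|Z|+2^j\,\frac{n+X}2\le2^{j+1}t^2+2^jn\le2^{j+1}n.$$
An accurate answer therefore determines $X$ within $4\varepsilon n\le4t$. The stream length is at most $nt^22^{J+1}\le\varepsilon^{-4}\sqrt N\le N$. Lemma 1 and (5) give
$$s\ge\frac{Jt^2\log\beta}{200}=\Omega(\varepsilon^{-2}\log N\log B).$$

**Part (b).** The histogram gives the upper bound. For the lower bound, let $J=\lfloor\log_{100}(N/B^2)\rfloor$, which is $\Omega(\log N)$, and let $n=B\cdot10^J$.

There is one block for each pair $(T,j)$ with $T\in[B]$ and $0\le j<J$, in decreasing lexicographic order. It has one sign. It contains $10^j$ copies of $T$ if the sign is $+1$, and is empty otherwise. The whole stream has at most $n/9$ items.

Fix a block $(T,j)$, and split the stream into $Z$ and $Y$ just before it, with $U$ the earlier signs. Every replicated stream has length at most $n^2\le N$. On $ZY^n$ there are two cases.

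- If the sign is $+1$, then $R(T)\ge n10^j$.
- If the sign is $-1$, then $R(T)\le n/9+n10^j/9\le\frac29n10^j$.

An answer with relative error $1/2$ separates these cases. Lemma 2 and (6) give $s\ge BJ/2$. □

### A.7 Proof of Theorem 6

**Part (a).** Take the median of $O(\ell)$ independent copies. With probability at least $0.99$, the medians are accurate for all $T\ge T^*$ at once. Return the largest $\hat T$ whose median is at least $m-\Delta$, or 1 if there is none.

On this event $\hat T\ge T^*$. Hence $r(e,\hat T+1)<m$ and $r(e,\hat T)\ge m-2\Delta$.

**Part (b).** Insert each item $(e,T)$ as $(e,2T)$. To answer a tail query $(e,T)$, append $k$ copies of $(e,2T-1)$, taking any coins they need from an enlarged seed. Every quantile query $(e,m)$ with $m\le k$ now satisfies the promise with tail size $2k$.

Let $r$ be the value of $r(e,T)$ in the original stream. An accurate quantile answer is at least $2T$ if $m\le r-\Delta$. It is less than $2T$ if $m>r+\Delta$.

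Ask the quantile query for every positive multiple $m\le k$ of $\Delta$, in $O(\log(1/\varepsilon))$ independent copies. Return the largest $m$ for which most copies answer at least $2T$, or 0 if there is none. With probability at least $0.99$, most copies are accurate for each of these at most $1/\varepsilon$ queries. The result is then within $2\Delta$ of $r$. It is a function of order-independent answers, so it is order-independent. □
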